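# The Critical Boundary of RMSProp and Adam in Generalized-smooth Optimization with Affine Noise Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper locates the boundary between convergence and divergence of RMSProp and Adam with fixed parameters $(\beta_1,\beta_2)$, for generalized-smooth non-convex objectives and affine noise variance of slope $D_1$. We first treat coordinate-wise noise bounds. A sum-of-squares identity shows that Adam converges for every $\beta_1<\sqrt{\beta_2}$ as soon as $(1-\sqrt{\beta_2})D_1<1$. A matching counterexample shows that the critical value of $1-\beta_2$ is $(2+o(1))/D_1$ as $D_1\to\infty$. We then treat the usual norm-wise bound, for which the answer has a different order. For every $\beta_1\le\beta_2$ and $D_1\ge2$, the critical value is $(4+o(1))\ln(dD_1^2)/(dD_1^2)$ as the dimension $d$ grows. In both cases the leading term does not depend on $\beta_1$.

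## 1 Introduction

RMSProp (Hinton et al., 2012) and Adam (Kingma & Ba, 2014) are usually run with fixed momentum parameters, and whether they converge depends on those parameters. Reddi et al. (2018) showed that every pair with $\beta_1<\sqrt{\beta_2}$ fails on some problem. Shi et al. (2020) showed that, once the problem is fixed, RMSProp converges for large enough $\beta_2$, and they conjectured a critical threshold. Y. Zhang et al. (2022; 2026) established a phase transition for Adam in the $(\beta_1,\beta_2)$ plane. To our knowledge, its location has not been determined.

Q. Zhang, Zhou and Zou (2025) proved an $\mathcal O(\epsilon^{-4})$ complexity under coordinate-wise generalized smoothness and coordinate-wise affine noise variance. Their theorems contain a side condition that ties $1-\beta_2$ to the noise slope $D_1$ and becomes stricter as $\beta_1$ grows. This suggests measuring the boundary in terms of $D_1$. It also raises two questions: does momentum move the boundary, and does it matter that the noise is bounded coordinate by coordinate?

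We determine the boundary, including its leading constant:

$$1-\beta_2^*\sim\frac{2}{D_1}\quad\text{(coordinate-wise noise)},\qquad 1-\beta_2^*\sim\frac{4\ln(dD_1^2)}{dD_1^2}\quad\text{(norm-wise noise)}.$$

Momentum does not move it to leading order, even when $\beta_1=\beta_2$. The form of the noise bound does: under a norm-wise bound, the memory $1/(1-\beta_2)$ must grow almost linearly with the dimension.

### 1.1 Related work

#### 1.1.1 Relaxed Assumptions

**Affine Noise Variance:** This condition contains bounded variance and strong growth (Vaswani et al., 2019). Its norm-wise form was used for AdaGrad-type methods by Faw et al. (2022) and Wang et al. (2023b). Its coordinate-wise form was used for Adam by Hong & Lin (2023), Wang et al. (2023a) and Q. Zhang et al. (2025).

**Generalized Smoothness:** J. Zhang et al. (2019) introduced $(L_0,L_1)$-smoothness, and Crawshaw et al. (2022) introduced its coordinate-wise version. Our convergence theorems allow $L_1>0$, while our counterexamples are convex with $L_1=0$.

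#### 1.1.2 Adaptive Optimizers

Many analyses let a momentum parameter tend to one with the horizon or the accuracy (Li et al., 2023; Wang et al., 2023a; Jin et al., 2026). For fixed parameters, Dereich & Jentzen (2024) describe Adam through its stationary mean update, which is the quantity our counterexamples estimate. Kim (2026) studies the effect of second-moment memory at a constant gradient, and Kar (2026) studies the bias of RMSProp on rarely observed tokens. Table 1 compares conditions on $\delta=1-\beta_2$.

| Result | Noise bound | Momentum | Convergence condition | Divergence condition |
|---|---|---|---|---|
| Q. Zhang et al. (2025) | coordinate-wise | $\beta_1=0$ | $\delta\le\frac1{7D_1}$ | none |
| Q. Zhang et al. (2025) | coordinate-wise | $\beta_1^2<\beta_2$ | $\delta\le\frac{4(1-\beta_1^2/\beta_2)}{147D_1}$ | none |
| Section 3 | coordinate-wise | $\beta_1^2<\beta_2$ | $\delta<\frac2{D_1}-\frac1{D_1^2}$ | $\delta\ge\frac{2+o(1)}{D_1}$ |
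| Section 4 | norm-wise | $\beta_1\le\beta_2$ | $\delta\le\frac{(4-o(1))\ln(dD_1^2)}{dD_1^2}$ | $\delta\ge\frac{(4+o(1))\ln(dD_1^2)}{dD_1^2}$ |

*Table 1: The first two rows also require $\delta=\mathcal O(\epsilon^2)$ to reach accuracy $\epsilon$.*

## 2 Preliminaries

We minimize a differentiable $f:\mathbb R^d\to\mathbb R$ from estimates $g_t$ of $\nabla f(x_t)$. Write $\mathbb E_t$ for expectation given everything that precedes $g_t$. Operations on vectors act coordinate-wise.

**Algorithm 1 (Adam; RMSProp when $\beta_1=0$).** Fix $x_1$, $\eta,\lambda>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. Set $m_0=v_0=0$. For $t\ge1$,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$h_t=h(v_t),\qquad u_t=m_t/h_t,\qquad x_{t+1}=x_t-\eta u_t.$$

We allow both the original $h(v)=\sqrt v+\lambda$ and the variant $h(v)=\sqrt{v+\lambda^2}$ of Q. Zhang et al. (2025). As in that paper, there is no bias correction. Throughout,

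$$\alpha=1-\beta_1,\quad\delta=1-\beta_2,\quad\rho=\sqrt{\beta_2},\quad q=1-\rho,\quad\chi=q/\alpha,\quad\ell=\ln(1/\delta),\quad b=\sqrt{\delta/\ell}.$$

Note that $\delta/2\le q\le\delta$. Both choices of $h$ are increasing and satisfy

$$\max(\sqrt{v_t},\lambda)\le h_t\le\sqrt{v_t}+\lambda,\qquad h_t\ge\rho h_{t-1}.\tag{1}$$

If $\beta_1^2<\beta_2$, the Cauchy–Schwarz inequality gives the standard bound

$$|m_t|\le U\sqrt{v_t},\qquad U=\alpha\big/\sqrt{\delta(1-\beta_1^2/\beta_2)}.\tag{2}$$

### 2.1 Technical Assumptions

**Assumption 1.** $\Delta:=f(x_1)-\inf f<\infty$.

**Assumption 2 (Coordinate-wise $(L_0,L_1)$-smoothness).** For all $x,y$ and $i$,
$$|\partial_if(x)-\partial_if(y)|\le\big(L_0/\sqrt d+L_1|\partial_if(x)|\big)\|x-y\|.$$

**Assumption 3 (Coordinate-wise affine noise).** $\mathbb E_tg_t=\nabla f(x_t)$, and $\mathbb E_tg_{t,i}^2\le D_0+D_1(\partial_if(x_t))^2$ for all $i$.

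These are the assumptions of Q. Zhang et al. (2025). Put $\sigma^2=dD_0$. Summing over coordinates gives a weaker condition.

**Assumption 4 (Norm-wise affine noise).** $\mathbb E_tg_t=\nabla f(x_t)$ and $\mathbb E_t\|g_t\|^2\le\sigma^2+D_1\|\nabla f(x_t)\|^2$.

When $D_0>0$, Adam with fixed parameters generally reaches only a neighborhood of stationarity. We therefore define the two phases at $D_0=0$, although our upper bounds cover all $D_0$.

**Definition 1.** Fix $d$, $\lambda$, $D_1\ge1$, $D_0=0$ and one of the two noise assumptions. An instance is an objective, initial point and oracle satisfying that assumption together with Assumptions 1 and 2.

- The pair $(\beta_1,\beta_2)$ is *convergent* if every instance satisfies
$$\lim_{\eta\to0}\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|=0.$$
- It is *divergent* if there is an instance with $f$ convex and $L_1=0$ such that, with probability tending to one as $\eta\to0$, we have $f(x_t)\to\infty$ and $\nabla f(x_t)=\nabla f(x_1)\ne0$ for all $t$.

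### 2.2 Challenges and Insights

**Challenge 1: the momentum is correlated with the denominator.** Bounding this correlation as a separate error loses constants and powers of $1-\beta_1$.

*Insight 1: make the potential a perfect square.* Wang et al. (2023b) and Q. Zhang et al. (2025) telescope terms of the form $(\partial_if)^2/h$. We use $(\partial_if-\chi m)^2/h$. The expected change of its numerator can be computed exactly, and nonnegativity lets us handle the denominator using only $h_t\ge\rho h_{t-1}$.

**Challenge 2: a norm-wise bound lets noise move between coordinates.** Coordinates with small gradients can receive enough noise to drift uphill.

*Insight 2: harmful spikes are far apart.* Sustained ascent requires that the mean of the gradient be carried by rare spikes. After a spike, the denominator needs about $\ell/\delta$ steps to become small again. This limits the ascent rate to $b$ per unit of root-mean-square gradient.

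## 3 Critical Boundary under Coordinate-wise Noise

**Theorem 1 (Informal).** Let Assumptions 1–3 hold, with $\beta_1^2<\beta_2$ and $qD_1<1$. For every sufficiently small constant $\eta$, the average expected gradient norm is $\mathcal O(T^{-1/2})$ plus a term that vanishes with $D_0$. If $D_0=0$, then $\nabla f(x_t)\to0$ almost surely.

**Theorem 2.** There are universal constants $C_0,\delta_0>0$ with the following property. Under Assumption 3, a pair with $\beta_1^2<\beta_2$ is divergent if $qD_1\ge C_0$. It is also divergent if $\delta\le\delta_0$ and $qD_1\ge1+9(\ln\ell)/\ell$.

The formal version of Theorem 1 and both proofs are in Appendices B and C.

*Proof sketch.* **Stage I:** At a fixed gradient $\mu$, the potential of Insight 1 leaves a descent term proportional to $\mu^2-q\,\mathbb E_tg_t^2$. This is the origin of the condition $qD_1<1$.

**Stage II:** The variation of the gradient is absorbed when $\eta$ is small, and the Cauchy–Schwarz inequality removes the denominator.

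**Stage III:** For divergence, we use a two-point oracle of the type introduced by Reddi et al. (2018). It returns a spike with probability about $1/D_1$ and a slightly negative value otherwise. Each step without a spike multiplies $1/\sqrt{v_t}$ by about $1/\rho$. Long runs of negative values therefore dominate when $1-1/D_1>\rho$. ∎

**Corollary 1.** Fix $\gamma>0$ and let $D_1$ be sufficiently large. Under Assumption 3, in every dimension, a pair with $\beta_1^2<\beta_2$ is convergent if $\delta<2/D_1-1/D_1^2$ and divergent if $\delta\ge(2+\gamma)/D_1$.

*Proof.* The first condition is equivalent to $qD_1<1$. The second gives $qD_1\ge1+\gamma/2$, which suffices when $\delta$ is below a constant depending on $\gamma$. For all larger $\delta$, we have $qD_1\ge C_0$ once $D_1$ is large. ∎

## 4 Critical Boundary under Norm-wise Noise

**Theorem 3 (Informal).** Fix $\gamma\in(0,1)$ and let $\delta$ be sufficiently small in terms of $\gamma$. Under Assumption 4, a pair with $\beta_1\le\beta_2$ is convergent if $(1+\sqrt d)\,bD_1\le2(1-\gamma)$.

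**Theorem 4.** Let $D_1\ge2$ and $\beta_1\le\beta_2$. Under Assumption 4:

(a) For every $\gamma>0$ there is $d_0$, depending only on $\gamma$, such that the pair is divergent whenever $d\ge d_0$ and $\sqrt d\,bD_1\ge2(1+\gamma)$.

(b) If $\delta$ is below a universal constant and $\sqrt{d-1}\,bD_1\ge5$, the pair is divergent for an oracle driven by i.i.d. samples.

The formal version of Theorem 3 and the proofs are in Appendices D–F.

*Proof sketch.* **Stage I:** Ignore $\lambda$. A coordinate with mean gradient $\mu_i$ and average second moment $s_i^2$ descends at rate at least
$$(1-o(1))\mu_i^2/s_i-(1+o(1))\,bs_i.$$

**Stage II:** The sum of these rates is positive when $\|\mu\|^2$ exceeds $b\,(\max_is_i)\sum_is_i$ by a fixed factor. That product is at most $\frac12b(1+\sqrt d)D_1\|\mu\|^2$.

**Stage III:** The counterexample spends half of its second moment slowing the descent of one coordinate. It spends the other half making the remaining coordinates ascend. ∎

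**Corollary 2.** Fix $\gamma\in(0,1)$, let $d$ be sufficiently large, let $D_1\ge2$, and put $X=dD_1^2$. Under Assumption 4, a pair with $\beta_1\le\beta_2$ is convergent if $\delta\le(4-\gamma)(\ln X)/X$ and divergent if $\delta\ge(4+\gamma)(\ln X)/X$.

*Proof.* The quantity $b$ increases with $\delta$. At $\delta=c(\ln X)/X$ we have $b^2X\to c$ as $X\to\infty$. Apply Theorems 3 and 4(a). ∎

## 5 Comparison with Existing Works

The Adam condition of Q. Zhang et al. (2025) in Table 1 comes from their requirements $\delta\le2C_2/(7\alpha_0D_1)$ and $\alpha_0\ge21/(2C_2)$, where $C_2^2=1-\beta_1^2/\beta_2$. It allows $D_1$ up to about $5$ at $(\beta_1,\beta_2)=(0.9,0.999)$. It allows no $D_1\ge1$ at $(0.9,0.95)$ or when $\beta_1=\beta_2$. Theorem 1 allows $D_1=1999$ and $D_1=39$ for the two numerical pairs, and it covers the diagonal. Their $\mathcal O(\epsilon^{-4})$ bound for $D_0>0$ concerns $\delta\to0$ and is not implied by our results.

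Shi et al. (2020) and Y. Zhang et al. (2022; 2026) study finite sums, with conditions that involve the number of components. Our convergence conditions do not involve that number, and the instance in Theorem 2 is a finite sum sampled with replacement. We do not cover cyclic or reshuffled sampling.

The instance in Theorem 4(a) has a noise law that depends on the past, as Assumption 4 permits. Part (b) shows that i.i.d. sampling gives the same order, already for $d=2$.

## 6 Conclusion

We determined the critical value of $1-\beta_2$ for RMSProp and Adam, with its leading constant, under both forms of affine noise variance. The sharpness is asymptotic, and the error terms decay only logarithmically. The exact boundary at moderate $\beta_2$, the behavior for larger $\beta_1$, and the norm-wise constant for i.i.d. noise remain open.

## A Lemmas for Theorems 1 and 3

**Lemma 1.** For real $m,g,\theta$ and $m'=\beta_1m+\alpha g$,

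$$\rho(\theta-\chi m)^2-(\theta-\chi m')^2+2\chi m\big[(\rho-\beta_1)\theta+q\beta_1g\big]=(\rho-\beta_1^2)\chi^2m^2+q(2\theta g-\theta^2-qg^2).$$

*Proof.* Substitute $\chi m'=\beta_1\chi m+qg$ and expand. The terms in $\theta m$ and $gm$ cancel. ∎

The next bound follows the recursive argument of Q. Zhang et al. (2025, Lemma 3).

**Lemma 2.** Under Assumption 4, $V_t=\sum_iv_{t,i}$ satisfies
$$\mathbb E\sqrt{V_t}\le\sigma+\sqrt{\delta D_1}\sum_{j=1}^t\rho^{t-j}\,\mathbb E\|\nabla f(x_j)\|.$$

*Proof.* For a constant $c\ge0$, conditional Jensen and subadditivity of the square root give

$$\mathbb E\sqrt{c+\beta_2^{t-j}V_j}\le\mathbb E\sqrt{c+\beta_2^{t-j}\delta\sigma^2+\beta_2^{t-j+1}V_{j-1}}+\rho^{t-j}\sqrt{\delta D_1}\,\mathbb E\|\nabla f(x_j)\|.$$

Apply this for $j=t,\dots,1$. The accumulated constants total at most $\sigma^2$. ∎

## B Formal Version of Theorem 1 and Its Proof

**Theorem 1.** Let Assumptions 1–3 hold, and suppose $\tau:=1-qD_1>0$. Suppose $\beta_1^2<\beta_2$; if $L_1=0$, it suffices that $\beta_1^4<\beta_2$. Define
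$$\nu=q(\rho-\beta_1^2)/\alpha^2,\qquad\mathcal L=L_0/\lambda+\sqrt d\,UL_1,$$
omitting the last term when $L_1=0$. If $24\mathcal L\eta\le q\min(\tau,\nu)$, then

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|\le\frac{\sqrt{\delta D_1}}qR+\sqrt{(\lambda+\sigma)R},\qquad R=\frac1\tau\left(\frac{4\Delta}{\eta T}+\frac{2\|\nabla f(x_1)\|^2}{q\lambda T}+\frac{2q\sigma^2}{\rho\lambda}\right).$$

If $D_0=0$, then $\sum_t\|\nabla f(x_t)\|^2<\infty$ almost surely.

*Proof.* Set $x_0=x_1$, $\mu_t=\nabla f(x_t)$ and $w_t=1/h_t$. Define

$$P_t=\frac1{2q}\sum_iw_{t,i}(\mu_{t,i}-\chi m_{t,i})^2,\qquad Q_t=\sum_iw_{t-1,i}\big(\tau\mu_{t,i}^2+\nu m_{t-1,i}^2\big).$$

All expectations below are finite. This follows from (2) when $\beta_1^2<\beta_2$, and by induction on second moments when $L_1=0$.

**Stage I: the first-order term.** In each coordinate, apply Lemma 1 with $\theta=\mu_t$, $m=m_{t-1}$ and $g=g_t$, and take $\mathbb E_t$. Since $\rho-\beta_1+q\beta_1=\rho\alpha$,

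$$2q\rho\,\mu_tm_{t-1}=q\big(\mu_t^2-q\,\mathbb E_tg_t^2+\nu m_{t-1}^2\big)+\mathbb E_t(\mu_t-\chi m_t)^2-\rho(\mu_t-\chi m_{t-1})^2.$$

Multiply by $w_{t-1}/(2q\rho)$ and sum over coordinates. Assumption 3 and $w_{t-1}/\rho\ge w_t$ give

$$\langle\mu_t,u_{t-1}\rangle\ge\frac{Q_t}2-\frac{q\sigma^2}{2\rho\lambda}+\mathbb E_tP_t-\frac1{2q}\sum_iw_{t-1,i}(\mu_{t,i}-\chi m_{t-1,i})^2.\tag{3}$$

**Stage II: smoothness errors.** Put
$$\omega_i=(L_0/\sqrt d+L_1|\mu_{t,i}|)\,\eta\|u_{t-1}\|,\qquad y_i=w_{t-1,i}(|\mu_{t,i}|+|m_{t-1,i}|).$$
Assumption 2, centered at $x_t$, gives $|\mu_{t,i}-\mu_{t-1,i}|\le\omega_i$ and

$$\frac{f(x_{t-1})-f(x_t)}\eta\ge\langle\mu_t,u_{t-1}\rangle-\frac12\sum_i\omega_iy_i.$$

We have $\chi\le2$, because $q\le1-\beta_1^2$. Using $a^2-c^2\le2|a||a-c|$, the last sum in (3), with its factor $1/(2q)$, is at most $P_{t-1}+\frac2q\sum_i\omega_iy_i$. The two errors therefore total at most $\frac3q\sum_i\omega_iy_i$.

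Let $Y=\sum_iw_{t-1,i}(|\mu_{t,i}|+|m_{t-1,i}|)^2$, so that $Y\le2Q_t/\min(\tau,\nu)$. Then
$$d^{-1/2}\|u_{t-1}\|\,\|y\|_1\le\|y\|^2\le Y/\lambda,\qquad\sum_i|\mu_{t,i}|y_i\le Y.$$
Using (2) for the $L_1$ term, we obtain $\sum_i\omega_iy_i\le\eta\mathcal LY$. The stepsize condition makes the total error at most $Q_t/4$. Hence

$$\frac{Q_t}4\le\frac{f(x_{t-1})-f(x_t)}\eta+P_{t-1}-\mathbb E_tP_t+\frac{q\sigma^2}{2\rho\lambda}.$$

Since $P_T\ge0$ and $P_0=\|\nabla f(x_1)\|^2/(2q\lambda)$, summing gives $\sum_{t\le T}\mathbb EQ_t\le\tau RT$.

**Stage III: the gradient norm.** Let $\bar G=\frac1T\sum_t\mathbb E\|\mu_t\|$. We have $Q_t\ge\tau\|\mu_t\|^2/(\lambda+\sqrt{V_{t-1}})$. Cauchy–Schwarz and Lemma 2 give
$$\bar G^2\le R\big(\lambda+\sigma+q^{-1}\sqrt{\delta D_1}\,\bar G\big),$$
which implies the stated bound.

If $D_0=0$, then $\sum_{t\ge1}\mathbb EQ_t<\infty$. In each coordinate, both $\sum_tw_{t-1}\mu_t^2$ and $\sum_tw_{t-1}g_t^2$ are then finite almost surely. Also,
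$$\sqrt{v_t+\lambda^2}-\sqrt{v_{t-1}+\lambda^2}\le w_{t-1}g_t^2.$$
Thus $v_t$ is bounded almost surely, and $\sum_t\mu_t^2<\infty$. ∎

## C Proof of Theorem 2

Let $(z_t)_{t\in\mathbb Z}$ be a uniformly bounded random sequence in $\mathbb R^d$, and let $\mu\ne0$. Put
$$\bar m_t=\alpha\sum_{j\ge0}\beta_1^jz_{t-j},\qquad\bar v_t=\delta\sum_{j\ge0}\beta_2^jz_{t-j}^2.$$
Call the sequence *homogeneous* if $\sum_i\mu_i\psi(\bar m_{t,i},\bar v_{t,i})$ is stationary and ergodic for every bounded measurable $\psi$. I.i.d. sequences are homogeneous.

**Lemma 3.** Let $\beta_1^2<\beta_2$ and let $(z_t)$ be homogeneous. Suppose $(z_t)_{t\ge1}$ satisfies Assumption 3 or 4, with $D_0=0$ and with $\mu$ in place of the gradient. If $\mathbb E\langle\mu,\bar m_0/\sqrt{\bar v_0}\rangle<0$, where $0/0=0$, then the pair is divergent under that assumption.

*Proof.* Let $\phi(y)=y^2/2$ for $|y|\le1$ and $\phi(y)=|y|-1/2$ otherwise. Take
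$$f(x)=A\phi(\langle\mu,x\rangle),\qquad g_t=A\phi'(\langle\mu,x_t\rangle)z_t,\qquad\langle\mu,x_1\rangle=2.$$
This is an instance with $f$ convex and $L_1=0$. By (2) and dominated convergence, we can fix $A$ so large that $\mathbb E\langle\mu,A\bar m_0/h(A^2\bar v_0)\rangle<0$.

Let $u_t'$ be the updates generated by the inputs $Az_t$, $t\ge1$. The effect of initialization on the moments decays geometrically, so $u_t'-A\bar m_t/h(A^2\bar v_t)\to0$. By the ergodic theorem, $S_t=-\sum_{j\le t}\langle\mu,u_j'\rangle\to+\infty$ almost surely.

The event $\{\eta\inf_tS_t>-1\}$ therefore has probability tending to one as $\eta\to0$. On this event, induction gives $u_t=u_t'$ and $\langle\mu,x_{t+1}\rangle=2+\eta S_t>1$ for all $t$. ∎

*Proof of Theorem 2.* We use one coordinate and set the others to zero. For an integer $n\ge2$ and $a\in(0,1]$, let
$$z_t=-a+(1+a)nB_t,\qquad B_t\ \text{i.i.d. Bernoulli}(1/n).$$
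The mean is $1$ and the second moment is at most $(1+a)^2n$. The resulting oracle samples uniformly from $n$ multiples of $f$.

We always have $\bar v_0\ge a^2$. If $B_{-j}=1$, then also $\bar v_0\ge\delta\beta_2^jn^2$. The terms of $\mathbb E[\bar m_0/\sqrt{\bar v_0}]$ containing the $B_{-j}$ thus sum to at most
$$2\alpha\sum_{j\ge0}\beta_1^j\min\Big(\frac1a,\frac1{n\sqrt\delta\rho^j}\Big).$$
Split this sum at $j_0=\lceil(\ln n)/q\rceil$. Since $\alpha\le(1-\beta_1/\rho)+q$,
$$\alpha\sum_{j<j_0}(\beta_1/\rho)^j\le1+qj_0\le\ln n+2,\qquad\alpha\sum_{j\ge j_0}\beta_1^j\le\rho^{j_0}\le\frac1n.$$

For the remaining term $-a\,\mathbb E\bar v_0^{-1/2}$, put $N=\lceil\delta^{-1}\ln(4n/a^2)\rceil$. On the event $B_0=\dots=B_{-N+1}=0$, we have $\bar v_0\le a^2+\beta_2^N\bar v_{-N}$. The right side is independent of this event and has mean at most $2a^2$. Jensen's inequality now gives

$$\mathbb E\frac{\bar m_0}{\sqrt{\bar v_0}}\le\frac{2(\ln n+2)}{n\sqrt\delta}+\frac2{an}-\frac{(1-1/n)^N}{\sqrt2}.\tag{4}$$

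As $\delta\to0$, choose $a=1/\ell$ and $n=\lceil\frac2\delta(1+\frac{8\ln\ell}\ell)\rceil$. Then $\delta N=\ell+2\ln\ell+O(1)$, so
$$N/n=\ell/2-(3-o(1))\ln\ell,\qquad(1-1/n)^N=\sqrt\delta\,\ell^{3-o(1)}.$$
The positive terms of (4) are $O(\ell\sqrt\delta)$. For $\delta$ below a universal $\delta_0$, the right side of (4) is therefore negative and $q(1+a)^2n\le1+9(\ln\ell)/\ell$. Lemma 3 proves the second claim.

For $\delta\ge\delta_0$, take $a=1$. There is an integer $n_0$, depending only on $\delta_0$, for which the right side of (4) is at most $-1/2$. The first claim follows with $C_0=\max(5,4n_0)$. ∎

## D The Descent Rate of One Coordinate

Consider one coordinate over $n$ consecutive steps, relabeled $1,\dots,n$. In this appendix, $(m_0,v_0)$ is any fixed state produced by earlier inputs, so (2) holds. Write $\langle X_t\rangle=\frac1n\sum_{t=1}^n\mathbb EX_t$.

**Lemma 4.** For every $\varepsilon\in(0,1)$ there is $\delta_1>0$ such that the following holds when $\delta\le\delta_1$ and $\beta_1\le\beta_2$. Suppose $\mathbb E_tg_t\ge\mu>0$ and $\mathbb E_tg_t^2\le\bar\sigma^2$ for all $t$. Put $s^2=\langle g_t^2\rangle+v_0/(n\delta)$. Then

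$$\langle\mu u_t\rangle\ge\frac{(1-\varepsilon)\mu^2-(1+\varepsilon)bs^2}{s+\lambda}-\frac{C_\beta(s+\bar\sigma)}{\sqrt n},$$

where $C_\beta$ depends only on $\beta_1,\beta_2$.

*Proof.* We use $\preceq$ and $\succeq$ for inequalities that hold up to an error of the form $C_\beta(s+\bar\sigma)/\sqrt n$. Since $\mu\le s$, this includes errors $C_\beta\mu/n$. Every $o(\cdot)$ refers to $\delta\to0$, uniformly in all other quantities. Put $\bar s=s^2/(s+\lambda)$. For small $\delta$, the condition $\beta_1\le\rho^2$ gives

$$\frac\alpha{\rho-\beta_1}\le\frac{1+\rho}\rho\le3.\tag{5}$$

**Step 1: second moments.** The recursion for $v_t$ gives $\sum_{t=0}^n\mathbb Ev_t\le ns^2$. Hence
$$\langle h_t\rangle\le s+\lambda,\qquad\mathbb E\max_t\sqrt{v_t}\le s\sqrt n.$$
Let $H=\langle g_t^2/h_t\rangle$. Summing $\delta g_t^2/h_t\le2(\sqrt{v_t}-\rho\sqrt{v_{t-1}})$ gives $H\preceq2s$. Also $H\le s^2/\lambda$. Therefore

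$$H\preceq3\bar s.\tag{6}$$

**Step 2: a weighted bound on the updates.** We claim that every nonincreasing $\kappa:[0,\infty)\to[0,\mu]$ satisfies

$$\langle\kappa(v_t)|u_t|\rangle\preceq\langle\kappa(v_t)\rangle.\tag{7}$$

This is a weighted version of the average-update bound of Xie & Li (2024), and we adapt their argument.

Let $t_*$ be the first $t$ with $g_t\ge\mu/2$, or $n$ if there is none. By Cauchy–Schwarz, each step has conditional probability at least $\mu^2/(4\bar\sigma^2)$ of this event. Thus
$$\mathbb Et_*\le\min(n,4\bar\sigma^2/\mu^2)\le2\bar\sigma\sqrt n/\mu,$$
and the steps $t\le t_*$ contribute at most $2U\bar\sigma/\sqrt n$ to (7).

For $t>t_*$, put $\tilde m_t=m_t-\beta_1^{t-t_*}m_{t_*}$. The removed term contributes at most $U(\beta_1/\rho)^{t-t_*}$ to $|u_t|$, which is summable. For integers $j\le n$, put $\tilde v_j=v_{\max(j,t_*)}$. The quantity $(\tilde v_j-\beta_2\tilde v_{j-1})/\delta$ is nonnegative, and it equals $g_j^2$ for $j>t_*$. By Cauchy–Schwarz,

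$$\tilde m_t^2\le\frac\alpha\delta\sum_{j\ge0}\beta_1^j(\tilde v_{t-j}-\beta_2\tilde v_{t-j-1})=v_t+\sum_{j\ge1}c_j(v_t-\tilde v_{t-j}),$$

where $c_j=\frac\alpha\delta(\beta_2-\beta_1)\beta_1^{j-1}\ge0$. Let $y_j=\ln\tilde v_j$. The inequalities $|x|\le(1+x^2)/2$ and $1-x\le-\ln x$ give
$$\frac{|\tilde m_t|}{\sqrt{v_t}}\le1+\frac12\sum_{j\ge1}c_j(y_t-y_{t-j}).$$

The function $\Phi(y)=\int_{y_{t_*}}^y\kappa(e^z)\,dz$ is concave, so $\kappa(v_t)(y_t-y_{t-j})\le\Phi(y_t)-\Phi(y_{t-j})$. Summed over $t_*<t\le n$, the right side telescopes to at most
$$j\mu\max_t(y_t-y_{t_*})_+\le2j\mu\max_t\sqrt{v_t/v_{t_*}}\le4j\delta^{-1/2}\max_t\sqrt{v_t}.$$
Here we used $v_{t_*}\ge\delta\mu^2/4$. Step 1 and $\sum_jjc_j<\infty$ prove (7).

**Step 3: isolating the spikes.** Fix $K\in[1,2\ell]$ and set
$$\pi_t=\min(K,\mu/h_t),\qquad\kappa(v)=(\mu-Kh(v))_+,\qquad M=\frac\mu{q\ell}.$$
Then $\mu u_t=\pi_tm_t+\kappa(v_t)u_t$ and $\rho\pi_t\le\pi_{t-1}$.

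Let $\hat g_t$ be $g_t$ clipped to $[-M,M]$. Put $\xi_t=\hat g_t-\mathbb E_t\hat g_t$ and $a_t=\mathbb E_t(g_t-M)_+$. Since $(x-M)_+\le x^2/(4M)$,
$$g_t\ge\mu+\xi_t-a_t-g_t^2/(4M).$$
Define $e_0=0$, $e_t=\beta_1e_{t-1}+\alpha\xi_t$ and $W_t=\alpha\sum_{j=t}^n\beta_1^{j-t}\pi_j$. Expanding the momentum gives

$$\langle\pi_tm_t\rangle\succeq\mu\langle\pi_t\rangle+\langle\pi_te_t\rangle-\Big\langle W_t\Big(a_t+\frac{g_t^2}{4M}\Big)\Big\rangle.\tag{8}$$

The omitted initial terms are bounded by $\mu U(\beta_1/\rho)^t+K\mu\beta_1^t$, which is summable.

By (5), $W_t\le2\pi_t$ and $W_t\le Z_t:=\min(K,3\pi_{t-1})$. The variable $Z_t$ is known before $g_t$. The last average in (8) is therefore at most $\langle Z_t(g_t-M)_+\rangle+q\ell H/2$.

Next apply Lemma 1 with $m=e_{t-1}$, $g=\xi_t$ and $\theta=qM$:
$$2\chi(\rho-\beta_1)\theta e_{t-1}\ge\mathbb E_t(\theta-\chi e_t)^2-\rho(\theta-\chi e_{t-1})^2-q(\theta^2+q\,\mathbb E_t\hat g_t^2).$$
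Multiply by $\pi_{t-1}$ and sum. The squares telescope because $\pi_{t-1}\ge\rho\pi_t$. Shifting indices costs an admissible error, since $\pi_t\le K$ and $\mathbb E|e_n|\le\bar\sigma$. By (5),
$$\langle\pi_te_t\rangle\succeq-\tfrac32\big(qM\langle\pi_t\rangle+M^{-1}\langle\pi_{t-1}\hat g_t^2\rangle\big).$$
Moreover, $\pi_{t-1}\hat g_t^2\le\mu g_t^2/h_t+M^2(\pi_{t-1}-\rho\pi_t)$. It follows that
$$\langle\pi_te_t\rangle\succeq-\frac{3\mu}\ell\langle\pi_t\rangle-\frac32q\ell H.$$

Combine these estimates with (6) and (7). Since $q\ell=o(b)$,

$$\langle\mu u_t\rangle\succeq\langle F_t\rangle-I-o(b)\bar s,\tag{9}$$

where $F_t=(1-3/\ell)\mu\pi_t-\kappa(v_t)$ and $I=\langle Z_t(g_t-M)_+\rangle$. We will also use

$$\langle(g_t-M)_+\rangle\le\frac{s^2}{4M}\le\frac{\delta\ell s^2}{4\mu}.\tag{10}$$

**Step 4: three cases.**

*Case 1: $\lambda\ge s/\ell$ or $\mu\ge\ell^3\sqrt\delta\,s$.* Take $K=2\ell$. If $\pi_t=K$, then $F_t\ge(2\ell-7)\mu\ge\ell\mu$. Otherwise $F_t=(1-3/\ell)\mu^2/h_t$. In both cases $F_t\ge(1-3/\ell)\mu^2/(h_t+\mu/\ell)$, and Jensen's inequality gives
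$$\langle F_t\rangle\ge(1-o(1))\mu^2/(s+\lambda).$$
If $\lambda\ge s/\ell$, then $Z_t\le3\mu/\lambda$ and (10) give $I\le\delta\ell(\ell+1)\bar s$. Otherwise, $Z_t\le2\ell$ and (10) give $I\le\sqrt\delta\,s/(2\ell)$. Both bounds are $o(b)\bar s$, so (9) proves the lemma.

In the remaining cases, $\bar s=(1-o(1))s$ and $\mu^2/s\le\ell^6\delta s=o(b)s$. It suffices to show $\langle\mu u_t\rangle\succeq-(1+o(1))bs$.

*Case 2: $\mu\le bs$.* Apply (7) with $\kappa\equiv\mu$.

*Case 3: $\mu>bs$.* Take $K=(1-3/\ell)^{-1}$, so that $F_t\ge0$. By (10), steps with $Z_t\le\ell^{-3}$ contribute at most $bs/\ell$ to $I$.

Call a step *effective* if $Z_t>\ell^{-3}$ and $g_t>M$. If $g_j>M$, then $\sqrt{v_j}\ge\mu/(\ell\sqrt\delta)$. For $t>j$ this gives $Z_t\le3\ell\sqrt\delta\,\rho^{-(t-1-j)}$. Effective steps are therefore at least
$$N=\frac{\ell-\ln(9\ell^8)}{\ln(1/\beta_2)}=(1-o(1))b^{-2}$$
steps apart, so there are at most $1+n/N$ of them. By Cauchy–Schwarz, their contribution to $I$ is at most
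$$Ks\sqrt{1/n+1/N}\preceq(1+o(1))bs.$$
Substituting into (9) completes the proof. ∎

## E Formal Version of Theorem 3 and Its Proof

**Theorem 3.** For every $\gamma\in(0,1)$ there is $\delta_1>0$ with the following property. Let Assumptions 1, 2 and 4 hold, with $\delta\le\delta_1$, $\beta_1\le\beta_2$ and $(1+\sqrt d)bD_1\le2(1-\gamma)$. Then there are $C,\eta_0>0$, independent of $\eta$ and $T$, such that for $\eta\le\eta_0$ and $T\ge1/\eta$,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|\le C\Big(\eta^{1/6}+\frac1{\sqrt{\eta T}}\Big)+\sqrt{D_1}R_0+\sqrt{(\lambda+\sigma)R_0},\qquad R_0=\frac{4(1+\sqrt d)b\sigma^2}{\gamma\lambda}.$$

*Proof.* Take $\delta_1$ from Lemma 4 with $\varepsilon=\gamma/4$. Divide time into blocks of length $n=\lceil\eta^{-2/3}\rceil$, and put $\iota=\eta^{1/3}$. Constants $C$ do not depend on $\eta$ or $T$.

**Stage I: one block.** Condition on the past at the first step $t_0$ of a block. Write $\mu=\nabla f(x_{t_0})$, $G=\|\mu\|$ and $V=V_{t_0-1}$.

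By (2), the iterates move at most $n\eta\sqrt d\,U\le C\iota$ during the block. By Assumption 2, the gradient along their path stays within $\omega=C\iota(1+G)$ of $\mu$. Hence

$$\frac{f(x_{t_0})-f(x_{t_0+n})}{n\eta}\ge\frac1n\sum_{t=t_0}^{t_0+n-1}\langle\mu,u_t\rangle-C\omega.$$

Flip signs so that every $\mu_i\ge0$. Apply Lemma 4 to coordinate $i$, with mean bound $\mu_i'=(\mu_i-\omega)_+$ and $\bar\sigma^2=\sigma^2+D_1(G+\omega)^2$. Its conclusion is trivial when $\mu_i'=0$. Replacing $\mu$ by $\mu'$ above costs at most $dU\omega$. The numbers $s_i$ from the lemma satisfy
$$\sum_is_i^2\le S^2:=\bar\sigma^2+\frac V{n\delta},\qquad s_*:=\max_is_i\ge\sqrt{\frac V{dn\delta}}.$$

The quadratic form $s_1\sum_is_i$ has largest eigenvalue $(1+\sqrt d)/2$. Put $\vartheta=(1+\varepsilon)b(1+\sqrt d)/2$. Since $s/(s+\lambda)$ increases with $s$,

$$\sum_i\frac{(1-\varepsilon)(\mu_i')^2-(1+\varepsilon)bs_i^2}{s_i+\lambda}\ge\frac{(1-\varepsilon)\|\mu'\|^2-\vartheta S^2}{s_*+\lambda}.$$

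We have $1-\varepsilon-\vartheta D_1\ge\gamma/2$ and $\|\mu'\|^2\ge G^2-2\sqrt d\,G\omega$. For small $\eta$, the numerator on the right is thus at least
$$\frac\gamma4G^2-\vartheta\sigma^2-C\iota-CV/n.$$
Using both bounds on $s_*$, we obtain

$$\frac{f(x_{t_0})-\mathbb E_{t_0}f(x_{t_0+n})}{n\eta}\ge\frac\gamma4\frac{G^2}{S+\lambda}-\frac{\vartheta\sigma^2}\lambda-C\iota(1+G+\sqrt V).\tag{11}$$

Also $S\le\sigma+\sqrt{D_1}G+C\iota(1+G+\sqrt V)$.

**Stage II: summing the blocks.** Let $\bar G$ be the average of $\mathbb EG$ over the first $\lceil T/n\rceil$ blocks. Within a block, all gradient norms are at most $1+2G$. When Lemma 2 is summed over block starts, the weights $\rho^{t-j}$ attached to any one block have distinct exponents and total at most $1/q$. The average of $\mathbb E\sqrt V$ is therefore at most $C(1+\bar G)$.

Averaging (11) and applying Cauchy–Schwarz gives

$$\frac\gamma4\cdot\frac{\bar G^2}{\lambda+\sigma+\sqrt{D_1}\bar G+C\iota(1+\bar G)}\le\frac\Delta{\eta T}+\frac{\vartheta\sigma^2}\lambda+C\iota(1+\bar G).$$

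For small $\eta$ and $\eta T\ge1$, this first implies $\bar G\le C$. It then implies
$$\bar G^2\le R_0(\lambda+\sigma+\sqrt{D_1}\bar G)+C\big(\iota+(\eta T)^{-1}\big).$$
Solve this quadratic inequality. Since $n/T\le C\iota$, the average of $\mathbb E\|\nabla f(x_t)\|$ over $t\le T$ is at most $\bar G+C\iota$. ∎

## F Proof of Theorem 4

Fix an integer $k\ge1$ and a real $c>0$. Put $p=c\delta/\ell$ and $a=1/\ell$. Limits are taken as $\delta\to0$, uniformly in $\beta_1\le\beta_2$.

**Step 1: a group of $k$ coordinates.** At each time, exactly one coordinate of the group is active. Let $B_t$ be i.i.d. Bernoulli$(p)$.

- The active coordinate outputs $-a+(1+a)B_t/p$. If $B_t=1$, which we call a spike, the next coordinate in cyclic order becomes active.
- Each other coordinate independently outputs $\pm\ell$ with probabilities $(1\pm1/\ell)/2$.

Fix the active coordinate at time 1, and extend the construction to all $t\in\mathbb Z$. For $t\ge1$, every coordinate has conditional mean $1$. The conditional second moments sum to at most
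$$\Sigma=(k-1)\ell^2+(1+a)^2/p=(1+o(1))/p.$$
Index the random signs by position relative to the active coordinate. Any sum $\sum_i\psi(\bar m_{t,i},\bar v_{t,i})$ over the group is then a fixed function of the past of an i.i.d. sequence, so it is stationary and ergodic.

**Step 2: the drift of a group.** Let $\Pi=\mathbb P(\mathrm{Poisson}(c)<k)$. We claim that

$$\mathbb E\sum_{i=1}^k\frac{\bar m_{0,i}}{\sqrt{\bar v_{0,i}}}\le-\Pi+o(1).\tag{12}$$

The sequence $(B_t)$ determines every $\bar v_{t,i}$. Conditioning on it, we may replace each inactive output in the numerator by its mean $1$. The numerator's input is then $-a\mathbf 1\{\text{active}\}+r_{t,i}$, where $r_{t,i}$ equals $1$ when inactive, $(1+a)/p$ at a spike, and $0$ otherwise.

A spike gives $\bar v_{t,i}\ge\delta/p^2\ge\ell^2$. The bound $\bar v_{t,i}\ge\ell^2$ persists while that coordinate is inactive. Using $\bar v_0\ge\beta_2^j\bar v_{-j}$ and stationarity, the terms $r_{t,i}$ contribute at most

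$$\frac\alpha{1-\beta_1/\rho}\,\mathbb E\sum_i\frac{r_{0,i}}{\sqrt{\bar v_{0,i}}}\le2\Big(\frac k\ell+\frac{2p}{\sqrt\delta}\Big)=o(1).$$

For the negative terms, put $N_1=\lceil5(\ln\ell)/\delta\rceil$ and $N_2=\lceil(\ell+6\ln\ell)/\delta\rceil$. Consider three events:

1. There is no spike in the last $N_1$ steps. Its probability tends to one, because $pN_1\to0$.
2. There are fewer than $k$ spikes in the last $N_2$ steps. Its probability tends to $\Pi$, because $pN_2\to c$.
3. The sum $4\delta p^{-2}\sum_{j\ge N_2}\beta_2^jB_{-j}$ is at most $\ell^{-3}$. Its probability tends to one, because the sum has mean at most $4\ell^{-5}/c$.

On their intersection, the coordinate $i$ active at time 0 has been active for $N_1$ steps and has not spiked for $N_2$ steps. Thus
$$\bar v_{0,i}\le a^2+\beta_2^{N_1}\ell^2+\ell^{-3}\le a^2(1+2/\ell).$$
Its negative terms contribute at most $-(1-\beta_1^{N_1})/\sqrt{1+2/\ell}=-1+o(1)$. Dropping all other negative terms proves (12).

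**Step 3: assembling the instance.** Let the first coordinate independently output $\pm\sqrt{D_1/2}$ with mean $1$, which is possible because $D_1\ge2$. Its stationary mean update is exactly $\sqrt{2/D_1}$.

Add $J=\lfloor(d-1)/k\rfloor$ independent groups, each scaled by $\sqrt{D_1/(2J\Sigma)}$. Set any remaining coordinates to zero. The mean vector $\mu$ has norm at least one, and the total conditional second moment is at most $D_1$. Assumption 4 therefore holds with $D_0=0$. By (12),

$$\mathbb E\langle\mu,\bar m_0/\sqrt{\bar v_0}\rangle\le\sqrt{2/D_1}-(\Pi-o(1))\,b\sqrt{cJD_1/2}.$$

Lemma 3 gives divergence whenever

$$(\Pi-o(1))\sqrt{cJ}\,bD_1>2.\tag{13}$$

For part (b), take $k=1$ and $c=1/2$. The sequence is i.i.d. and $\Pi\sqrt c=(2e)^{-1/2}$. Since $2\sqrt{2e}<5$, condition (13) holds for small $\delta$.

For part (a), take $c=k-k^{2/3}$. As $k\to\infty$, both $\Pi$ and $c/k$ tend to one. Choose $k$ in terms of $\gamma$, and then $d_0$ so that $kJ/d$ is close to one. Condition (13) then holds for all $\delta$ below some $\delta'=\delta'(\gamma)$.

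It remains to treat $\delta\ge\delta'$. By (4) with $a=1$, there is $n_0=n_0(\delta')$ for which the law in Appendix C has mean update at most $-1/2$ and second moment at most $4n_0$. In place of the groups, use $d-1$ independent copies of that law, scaled by $\sqrt{D_1/(8n_0(d-1))}$. Then

$$\mathbb E\langle\mu,\bar m_0/\sqrt{\bar v_0}\rangle\le\sqrt{\frac2{D_1}}-\frac12\sqrt{\frac{(d-1)D_1}{8n_0}}.$$

After increasing $d_0$, this is negative for every $D_1\ge2$. Lemma 3 completes the proof. ∎
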